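# Controlled Restarts under a Hard Deadline: The Exact Price of a Fixed Restart Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the completion time distribution of a task is known, restarting at one fixed time maximizes the long-run reward rate. Learning algorithms for bandits with controlled restarts therefore aim at a static policy. The usual guarantees for this policy are additive or asymptotic, and they say little when few tasks fit before the deadline. We determine the fraction of the optimal adaptive reward that a static policy can secure, uniformly over deadlines and distributions, when restarts are instantaneous. For one arm with unit rewards, or with any reward whose conditional mean is nonincreasing in the completion time, one of two explicit restart times secures $2/3$. This constant is best possible. For $K$ such arms the fraction is at least $14/25$. For $K$ arms with arbitrarily correlated rewards, the best constant is exactly $1/(K+1)$. No moment assumptions are needed, and in discrete time the guarantees also hold against policies that suspend and resume runs.

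## 1. Introduction

Interrupting a slow run and starting afresh is a standard way to speed up randomized algorithms and search processes. Its basic theorem states that one fixed restart time minimizes the expected time to completion (Luby et al., 1993; Pal and Reuveni, 2017). Cayci, Eryilmaz and Srikant (2020) study a bandit version, in which a controller chooses an arm and a restart time for each trial and collects rewards until a time $\tau$. They show that a static policy, which repeats one decision, is within an additive constant of optimal. They then design algorithms that learn this decision.

In this paper, we ask what remains of the optimality of static policies when $\tau$ is not large. An additive constant can then exceed the whole reward, so the meaningful comparison is a ratio. We find the worst possible ratio, and show that it is governed by the correlation between completion time and reward, a central feature of the model of Cayci et al. (2020).

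### 1.1 Related Work

Luby et al. (1993) proved that a fixed cutoff is optimal when there is no deadline. Recent work in that direction concerns unknown distributions (Scaman, 2023; Ashur and Har-Peled, 2025). The probability of finishing one task by a given time was studied by Alt et al. (1996) and van Moorsel and Wolter (2006).

With deterministic completion times, our problem is the unbounded knapsack problem. There the worst ratio between the optimum and the best single item type is $1+\frac12+\frac16+\frac1{42}+\cdots=1.691\ldots$, the constant of Lee and Lee (1985) and Kohli and Krishnamurti (1992). For stochastic knapsacks, constant-factor guarantees are due to Dean et al. (2008) and, with correlation and cancellation, to Gupta et al. (2011) and Ma (2018). Their policies may use many items and many cancellation times. Badanidiyuru et al. (2013) noted that the best fixed arm can lose a factor $d$ when there are $d$ resources. Here time is the only resource.

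The closest works are Cayci et al. (2019, 2020), Sharoff et al. (2020) and Canon et al. (2020), which justify a fixed restart time for large budgets. We are not aware of an earlier sharp multiplicative bound for the best fixed restart time. Our contributions are the following.

- For one arm whose mean reward is nonincreasing in the completion time, the worst ratio of the optimal reward to the best static reward is exactly $3/2$ (Theorem 8).
- For $K$ arms with arbitrary rewards, it is exactly $K+1$, even if the reward is simply the completion time (Theorem 10).
- For $K$ arms with nonincreasing mean rewards, it is at most $25/14<1.786$. For $K\ge5$ it exceeds $1.715$, and hence the deterministic constant (Theorem 11). We do not determine the exact value in this case.
- For integer completion times, all three upper bounds hold against policies that suspend and resume runs (Theorem 12).

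### 1.2 Notation

We write $[K]=\{1,\dots,K\}$, $x\wedge y=\min\{x,y\}$ and $(x)_+=\max\{x,0\}$. The indicator of an event $D$ is $\mathbb I\{D\}$, and $\mathbb E[Z;D]=\mathbb E[Z\,\mathbb I\{D\}]$.

## 2. System Setup

Trial $n$ of arm $k\in[K]$ has a completion time $X_{k,n}>0$ and a reward $R_{k,n}\in[0,1]$. These pairs are independent over $k$ and $n$, and each is distributed as $(X_k,R_k)$. The distributions are known, and $X_k$ and $R_k$ may be correlated. Restarts take no time. A set-up time paid by every trial can be included in $X_k$.

An admissible policy $\pi$ chooses an arm $I_n$ and a restart time $\nu_n>0$, using the earlier trials and private randomness. The remaining time $Y_n$ and the *effective restart time* $t_n$ are
$$Y_0=\tau,\qquad t_n=\nu_n\wedge Y_{n-1},\qquad Y_n=Y_{n-1}-(X_{I_n,n}\wedge t_n).$$
The cumulative reward and its optimal expectation are
$$\mathtt{REW}_\pi(\tau)=\sum_{n\ge1}R_{I_n,n}\mathbb I\{X_{I_n,n}\le t_n\},\qquad \mathtt{OPT}(\tau)=\sup_\pi\mathbb E[\mathtt{REW}_\pi(\tau)].$$
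Only tasks finished by time $\tau$ count. Cayci et al. (2020) also credit the trial in progress at $\tau$, however late it ends. The difference is immaterial for large $\tau$, and we return to it in Remark 7.

The *static policy* $(k,t)$ always chooses $(I_n,\nu_n)=(k,t)$. Let $J_k(t,y)$ be its expected reward with deadline $y$, and put
$$J_k(t)=J_k(t,\tau),\qquad \mathtt{STAT}(\tau)=\sup_{k\in[K],\,0<t\le\tau}J_k(t).$$
In particular, $J_k(\tau)$ is the reward of using arm $k$ without restarts.

**Definition 1 (Monotone Arm).** Arm $k$ is *monotone* if $\mathbb E[R_k\mid X_k]=\rho_k(X_k)$ for a nonincreasing function $\rho_k:[0,\infty)\to[0,1]$.

Constant rewards and rewards independent of the completion time give monotone arms. We drop the index $k$ when only one arm is involved.

## 3. Application: Las Vegas Algorithms with a Deadline

Cayci et al. (2020) model a randomized SAT solver as one arm with $R=1$. The goal is to solve as many instances as possible by time $\tau$. Theorem 8 shows that a fixed cutoff solves, in expectation, at least two thirds as many instances as any restart strategy. The ratio matters even when many instances are solved in total: if the work is spread over many short sessions, an additive loss is paid in each of them.

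The constant is easiest to see for a single instance. Let $P^*$ be the infimum, over all restart strategies, of the probability that no run completes by $\tau$. Let $P^{\mathtt{st}}$ be the infimum over static policies.

**Proposition 2 (One Instance).** We have $P^{\mathtt{st}}\le(P^*)^{2/3}$, and the exponent cannot be increased.

**Proof.** Take $\tau=1$ and $H(x)=-\log\mathbb P(X>x)$. Given its private randomness, a strategy is a sequence $(t_i)$ with $\sum_it_i\le1$, and it fails with probability $\exp(-\sum_iH(t_i))$. Put
$$B=-\log P^{\mathtt{st}}=\sup_{0<t\le1}\big\{\lfloor1/t\rfloor H(t)+H(1-t\lfloor1/t\rfloor)\big\},$$
which we may assume is finite. Since $\lfloor1/x\rfloor\ge1/x-1$, we have $H(x)\le x(B+H(x))$ for $x\le1$.

If every $t_i\le1/2$, then $H(t_i)\le B/2$, so $\sum_iH(t_i)\le3B/2$. If some $t_j>1/2$, then
$$\sum_iH(t_i)\le H(t_j)+\tfrac12\big(B+H(1-t_j)\big)\le\tfrac32B.$$

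For sharpness, let $H$ equal $0$, $\epsilon$ and $1$ on $[0,\epsilon)$, $[\epsilon,\frac12+\epsilon)$ and $[\frac12+\epsilon,1]$, respectively. Then $B\le1+\epsilon$. One run of length $\frac12+\epsilon$ followed by runs of length $\epsilon$ gives $\sum_iH(t_i)\ge\frac32-2\epsilon$. ∎

This problem is deterministic because the first completion ends it. With many instances, early completions release random amounts of time, and the optimal policy reacts to them. The next section develops the tools for that case.

## 4. Static Policies and an Upper Bound for OPT

For $t\ge0$, let
$$v_k(t)=\mathbb E[R_k;X_k\le t],\qquad \mu_k(t)=\mathbb E[X_k\wedge t].$$
For $t>0$, the reward rate is $r_k(t)=v_k(t)/\mu_k(t)$. The function $v_k$ is nondecreasing and right-continuous, and $\mu_k$ is continuous and concave.

Let $S_n$ be the sum of $n$ independent copies of $X_k\wedge t$, and define the renewal functions
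$$N_{k,t}(y)=\sum_{n\ge0}\mathbb P(S_n\le y),\qquad m_{k,t}(y)=\sum_{n\ge1}\mathbb P(S_n\le y).$$
A truncated step takes $S_n$ above every $y<t$. Therefore
$$N_{k,t}(y)\text{ has the same value for all }t>y.\tag{1}$$

**Lemma 3 (Static Rewards).** For all $t,y>0$,
$$J_k(t,y)=\int_{(0,t]}N_{k,t}(y-x)\,dv_k(x),\qquad \mu_k(t)N_{k,t}(y)\ge y.\tag{2}$$
If arm $k$ is monotone, then
$$J_k(t,y)\ge v_k(t)\,m_{k,t}(y)\ge\max\big\{r_k(t)y-v_k(t),\ \lfloor y/t\rfloor v_k(t)\big\}.\tag{3}$$

**Proof.** Trial $n+1$ is rewarded exactly when $X_{n+1}\le t$ and $S_n+X_{n+1}\le y$. Summing over $n$ gives the formula for $J$. The expected first index $n$ with $S_n>y$ is $N_t(y)$, so Wald's identity gives the inequality in (2).

For a monotone arm, $\rho(X)\mathbb I\{X\le t\}$ and $N_t(y-(X\wedge t))$ are both nonincreasing functions of $X$. Their means are $v(t)$ and $m_t(y)$, and their product has mean $J(t,y)$. Chebyshev's association inequality gives the first part of (3). Finally, $m_t(y)=N_t(y)-1\ge y/\mu(t)-1$ and $m_t(y)\ge\lfloor y/t\rfloor$. ∎

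Following the usual linear programming approach to stochastic knapsacks, we describe an adaptive policy by expected counts. For a Borel set $D\subset(0,\tau]$, let $\alpha_k(D)$ be the expected number of trials with $I_n=k$ and $t_n\in D$.

**Proposition 4 (Constraints on Adaptive Policies).** Every admissible policy satisfies the following.

- **(P1)** $\mathbb E[\mathtt{REW}_\pi(\tau)]=\sum_k\int v_k\,d\alpha_k$.
- **(P2)** $\sum_k\int\mu_k\,d\alpha_k\le\tau$, with equality for static policies.
- **(P3)** $\alpha_k([x,\tau])\le N_{k,\tau}(\tau-x)$ for all $k$ and all $x\in(\tau/2,\tau]$.
- **(P4)** $\sum_k\int\mathbb P(X_k\wedge t>\tau/2)\,\alpha_k(dt)\le1$.

**Proof.** For (P1), (P2) and (P4), condition on the past at the start of each trial and sum over trials. The durations add up to at most $\tau$, and to exactly $\tau$ under a static policy. At most one duration exceeds $\tau/2$.

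For (P3), consider the trials of arm $k$ with $t_n\ge x$. Each is selected before its outcome is seen, so their completion times form an initial segment of an i.i.d. sequence $X'_1,X'_2,\dots$. Each must start by time $\tau-x$. Hence the $(j+1)$-th exists only if $\sum_{i\le j}(X'_i\wedge x)\le\tau-x$. Their expected number is thus at most $N_{k,x}(\tau-x)$, which equals $N_{k,\tau}(\tau-x)$ by (1). ∎

The policy $\pi^{\mathtt{st}}$ of Cayci et al. (2020) repeats a decision $(k^*,t^*)$ of maximum reward rate. We take the maximum over $[K]\times(0,\tau]$, assuming that it is attained. The familiar analysis of the density-greedy knapsack rule then applies.

**Corollary 5 (Gap of $\pi^{\mathtt{st}}$).** If all arms are monotone, then
$$\mathtt{OPT}(\tau)\le J_{k^*}(t^*)+v_{k^*}(t^*)\le2J_{k^*}(t^*).$$

**Proof.** By (P1) and (P2), $\mathtt{OPT}(\tau)\le r_{k^*}(t^*)\tau$. Now apply both bounds in (3). ∎

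**Remark 6 (Limits of the reward rate).** The factor $2$ cannot be improved for $\pi^{\mathtt{st}}$. Take $\tau=1$, $R=1$ and $\theta<2$. Let $X=\epsilon$ with probability $\theta\epsilon$, and $X=\frac12+\epsilon$ otherwise. As $\epsilon\to0$, the policy $\pi^{\mathtt{st}}$ never restarts and earns $1+o(1)$. Restarting at $\epsilon$ earns $\theta-o(1)$.

Without monotonicity, $\pi^{\mathtt{st}}$ has no multiplicative guarantee. Let $R=X$, with $X=1$ with probability $p$ and $X=p^2$ otherwise. Then $\pi^{\mathtt{st}}$ never restarts and earns at most $2p$. Restarting at $p^2$ earns $1-o(1)$ as $p\to0$.

**Remark 7 (Crediting the last trial).** If the last trial may finish after $\tau$, the worst ratio is $2$ for a simple reason. By Wald's identity for the durations truncated at $\tau$, the static policy $(k,t)$ then earns at least $v_k(t)\tau/\mu_k(t\wedge\tau)$. Under any policy, these truncated durations add up to at most $2\tau$. For tightness, take $\tau=1$ and $R=1$, with $X=\epsilon$ with probability $\epsilon$ and $X=2$ otherwise. Restart at $\epsilon$ and let the last trial finish.

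We next improve on $\pi^{\mathtt{st}}$ by taking the deadline into account.

## 5. The Price of a Fixed Restart Time for One Arm

Consider one monotone arm. To allow for very frequent restarts, define $r(0)=\limsup_{t\downarrow0}r(t)$ and $J(0)=r(0)\tau$. By (3), $J(0)\le\mathtt{STAT}(\tau)$. We assume $r(0)<\infty$, since otherwise $\mathtt{STAT}(\tau)=\infty$.

We choose a short and a long restart time.

1. Let $s$ maximize $r$ on $[0,\tau/2]$, and put $\lambda=r(s)$.
2. Let $\ell$ be the smallest maximizer of $g(t)=v(t)-\lambda\mu(t)$ on $[s,\tau]$.

Both exist because $r$ and $g$ are upper semicontinuous.

**Theorem 8 (One Monotone Arm).** For every monotone arm and every $\tau>0$,
$$\mathtt{OPT}(\tau)\le\tfrac32\max\{J(s),J(\ell)\}\le\tfrac32\,\mathtt{STAT}(\tau).$$
No constant below $3/2$ bounds $\mathtt{OPT}(\tau)/\mathtt{STAT}(\tau)$, even for $R=1$ and two-point distributions.

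**Remark 9.** The time $s$ has the best rate among the restart times that fit twice before the deadline. The time $\ell$ gives the largest net gain from one trial when time is priced at that rate. The policy that attains the lower bound uses a predetermined sequence of restart times. The constant is therefore also $3/2$ when a fixed cutoff is compared with such sequences.

**Proof.** The upper bound is proved in Appendix B. In outline, (P3) shows that the policy $\ell$ loses at most the net value of the run that it abandons at the deadline. We bound this value by a function of the age of that run. The function is antisymmetric about $\tau/2$, up to a constant. A renewal inequality from Appendix A then shows that old ages are no more likely than young ones.

For the lower bound, take $\tau=1$ and $R=1$. Let $X=\epsilon$ with probability $\epsilon$, and $X=\frac12+\epsilon$ otherwise. Every restart time below $\frac12+\epsilon$ has rate at most $1$, so these static policies earn at most $1$. Any other static policy completes at most one long run. It completes short runs only before the second long run starts, so it earns at most $1+2\epsilon/(1-\epsilon)$. Letting the first run finish and then restarting at $\epsilon$ earns at least $\frac32-2\epsilon$. ∎

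## 6. Several Arms and the Effect of Correlation

### 6.1 Arbitrary Rewards

When long runs carry large rewards, the ratio grows with the number of arms.

**Theorem 10 (Correlated Rewards).** For any $K$ arms and every $\tau>0$,
$$\mathtt{OPT}(\tau)\le\mathtt{STAT}(\tau)+\sum_{k=1}^KJ_k(\tau)\le(K+1)\,\mathtt{STAT}(\tau).$$
For every $K\ge1$, the constant $K+1$ is best possible, even when $R_k=X_k/\tau$.

**Proof.** Take $\tau=1$, and assume that $B=\mathtt{STAT}(1)$ is finite.

*Upper bound.* By (2), $B\mu_k(t)\ge\int_{(0,t]}(1-x)\,dv_k(x)$ for $t\le1$. Equivalently,
$$v_k(t)\le B\mu_k(t)+\int_{(0,t]}x\,dv_k(x).$$
Integrating against $\alpha_k$ and using (P1) and (P2) gives
$$\mathbb E[\mathtt{REW}_\pi(1)]\le B+\sum_k\int_{(0,1]}x\,\alpha_k([x,1])\,dv_k(x).$$
By the formula for $J_k(1)$ in (2), it suffices to show that $x\,\alpha_k([x,1])\le N_{k,1}(1-x)$. For $x>1/2$ this follows from (P3). For $x\le1/2$,
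$$x\,\alpha_k([x,1])\le\frac{x}{\mu_k(x)}\le\frac{1-x}{\mu_k(1-x)}\le N_{k,1}(1-x).$$
The first inequality uses (P2), and the second uses the concavity of $\mu_k$. The third follows from (1) and (2) by letting $t\downarrow1-x$.

*Lower bound.* We use rare long runs that fit only if they start almost immediately. This device is familiar from correlated stochastic knapsacks (Gupta et al., 2011).

Fix $n$, and let $h\in(0,1)$ solve $(1-h)^n=h$. Note that $h\to0$ as $n\to\infty$. For $\epsilon<1/3$, put $z_i=\epsilon^{Kn+1-i}$ for $i\in[Kn]$. Let $R_k=X_k$, where
$$X_k=\begin{cases}z_{(k-1)n+j}&\text{with probability }h(1-h)^{j-1},\quad j\in[n],\\ L_k:=1-\frac12z_{(k-1)n+1}&\text{with probability }h.\end{cases}$$

Consider $t<L_k$ with $v_k(t)>0$. Let $z$ be the largest value of $X_k$ not exceeding $t$, and let $P=\mathbb P(X_k\ge z)\ge h$. Then $v_k(t)\le hPz+\epsilon z$ and $\mu_k(t)\ge Pz$, so $r_k(t)\le h+\epsilon/h$. By (P1) and (P2), $J_k(t)\le h+\epsilon/h$ for all $t<L_k$.

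If $t\ge L_k$, a long run can finish only as the first trial, and no trial after a long run finishes. The expected number of short runs before the first long one is at most $1/h$. Thus $J_k(t)\le h+\epsilon/h$ in this case too.

Now run arms $1,\dots,K$ once each without interruption, and then repeat the decision $(1,z_1)$. If the first $k-1$ runs are short, they take at most $\frac12z_{(k-1)n+1}$ in total, so a long run of arm $k$ still fits. If all $K$ runs are short, at least $1-2\epsilon$ time remains, and the last phase earns at least $h(1-3\epsilon)$. Hence
$$\frac{\mathtt{OPT}(1)}{\mathtt{STAT}(1)}\ge\frac{(K+1)\,h(1-h)^K(1-3\epsilon)}{h+\epsilon/h}.$$
Let $\epsilon\to0$ and then $n\to\infty$. ∎

### 6.2 Monotone Rewards

For monotone arms the ratio stays bounded as $K$ grows. It is nevertheless larger than in the deterministic knapsack problem.

**Theorem 11 (Several Monotone Arms).** If all arms are monotone, then $\mathtt{OPT}(\tau)\le\frac{25}{14}\mathtt{STAT}(\tau)$. There are five arms with constant rewards for which $\mathtt{OPT}(\tau)>1.715\,\mathtt{STAT}(\tau)$.

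**Proof.** The upper bound is trivial if $\mathtt{STAT}(\tau)$ is $0$ or $\infty$. Otherwise, rescale time and rewards so that $\tau=\mathtt{STAT}(\tau)=1$. Fix a decision $(k,t)$ with $t\le1$, and write
$$v=v_k(t),\qquad\mu=\mu_k(t),\qquad q=\mathbb P(X_k\wedge t\le1/2).$$
Since $m_{k,t}(1)\ge1+q^2$, (3) gives $v\le1/(1+q^2)$. It also gives $\mu\ge v/(1+v)$. Therefore
$$v-\tfrac32\mu\le\frac{v(2v-1)}{2(1+v)}\le\frac{1-q^2}{2(1+q^2)(2+q^2)}\le\tfrac27(1-q).\tag{4}$$
The second inequality holds because its left side is nonpositive for $v\le1/2$ and increasing for $v\ge1/2$. The third follows from $4q^4+12q^2-7q+1\ge0$. To verify this, use the tangent bound $4q^4\ge\frac q4-\frac3{64}$; the resulting quadratic has discriminant $-3/16$. Integrating (4) and applying (P1), (P2) and (P4) gives $\mathtt{OPT}(1)\le\frac32+\frac27=\frac{25}{14}$.

For the example, take $\tau=1$ and a small $\eta>0$. As in the deterministic worst case, let arms 1 to 4 have $(X,R)$ equal to
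$$(\tfrac12+\eta,\,1),\qquad(\tfrac13+\eta,\,\tfrac12),\qquad(\tfrac17+\eta,\,\tfrac16),\qquad(\eta,\,\eta).$$
Arm 5 has $R=\frac{36}{37}$, with $X=\frac12-\eta$ with probability $\frac16$ and $X=\frac12+2\eta$ otherwise. Two runs of arm 5 fit only if both are short, so $\mathtt{STAT}(1)=1$.

Run arm 5 once. If the run is short, use arm 1. Otherwise use arms 2 and 3, and fill the remaining time with arm 4. As $\eta\to0$, the expected reward tends to $\frac{36}{37}+\frac16+\frac56\cdot\frac{29}{42}>1.715$. ∎

## 7. Suspending and Resuming Runs

Algorithm portfolios often interleave runs instead of discarding them. Suppose that $\tau$ and all completion times are integers. At each of $\tau$ steps, a *preemptive policy* gives one unit of time to a new run or to any unfinished run. It then observes whether that run completes, and receives the reward if it does.

**Theorem 12 (Preemptive Policies).** The upper bounds in Corollary 5 and Theorems 8, 10 and 11 remain valid when $\mathtt{OPT}(\tau)$ is the supremum over preemptive policies.

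**Proof.** Those bounds use the adaptive policy only through (P1)–(P4), so it suffices to construct measures with these properties.

For $x\in[\tau]$, write the expected number of runs of arm $k$ that receive an $x$-th step as $a_k(x)\mathbb P(X_k\ge x)$. Set $a_k(x)=0$ if this probability vanishes or if $x>\tau$. Given the past, a run that receives its $x$-th step is distributed as $(X_k,R_k)$ conditioned on $X_k\ge x$. Hence the $x$-th steps earn $a_k(x)\mathbb E[R_k;X_k=x]$ in expectation, and the expected number of runs that survive them is $a_k(x)\mathbb P(X_k>x)$. In particular, $a_k(x+1)\le a_k(x)$.

Let $\alpha_k$ put mass $a_k(x)-a_k(x+1)$ at each $x\in[\tau]$. Summation by parts gives (P1) and (P2). Property (P4) holds because at most one run receives more than $\tau/2$ steps.

It is enough to prove (P3) for integers $x>\tau/2$ with $\mathbb P(X_k\ge x)>0$. We attach the randomness to ages instead of runs, in the manner of the stacks of Diaconis and Fulton (1991). For each age $i$, prepare an independent stack of i.i.d. outcomes of an $i$-th step of arm $k$. The $j$-th run to receive an $i$-th step reads entry $j$ of stack $i$. This generates the correct law under every policy.

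Put $n_x=1$. For $i=x-1,\dots,1$, let $n_i$ be the position of the $n_{i+1}$-th survival in stack $i$. By downward induction, a policy that executes an $x$-th step has read at least $n_i$ entries of each stack $i\le x$. It has therefore used at least $\sum_{i\le x}n_i$ units of time.

The policy that runs arm $k$ without interruption has used exactly this much time when it first executes an $x$-th step. Indeed, at that moment the last entry read from each stack $i<x$ is a survival, and every survivor of an $i$-th step has received an $(i+1)$-th step. This policy therefore maximizes the probability of executing an $x$-th step by time $\tau$. For it, that probability is at most $N_{k,\tau}(\tau-x)\mathbb P(X_k\ge x)$. Since at most one run receives an $x$-th step, $a_k(x)\le N_{k,\tau}(\tau-x)$. ∎

## 8. Conclusions

Under a hard deadline, a fixed restart time is no longer optimal, but its worst-case loss can be determined exactly. The ratio is $3/2$ for one arm with monotone rewards, and $K+1$ for $K$ arms with arbitrary rewards. Two cases remain open. For many monotone arms, we have only placed the ratio between $1.715$ and $25/14$. We have also not treated the resetting times that Cayci et al. (2020) charge to interrupted trials.

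## Appendix A. An Inequality for the Age of a Renewal Process

**Lemma 13.** Let $U_1,U_2,\dots$ be i.i.d. in $(0,1]$, with partial sums $S_n$ and $m(y)=\sum_{n\ge1}\mathbb P(S_n\le y)$. Let $M=\max\{n:S_n\le1\}$, and let $A=1-S_M$ be the age at time $1$. If $0<c\le1/2$ and $m(c)\le1$, then
$$\mathbb P(A\ge1-w)\le\mathbb P(A\le w)\qquad\text{for all }w\in[0,c].$$
Consequently, $\mathbb E(A-1+c)_+\le\mathbb E(c-A)_+$.

**Proof.** Since $U_1\le1$, we have $M\ge1$. The increment $U_{n+1}$ is independent of $S_n$, so
$$\mathbb P(A\ge1-w)=\sum_{n\ge1}\mathbb P(1-U_{n+1}<S_n\le w)=\mathbb E\big[m(w)-m(1-U_1);\ 1-U_1\le w\big].$$
Now $m(w)\le1$, and $m(x)\ge\mathbb P(U_2\le x)$ for every $x$. The right side is therefore at most
$$\mathbb P(U_2>1-U_1,\ 1-U_1\le w)=\mathbb P(M=1,\ A\le w)\le\mathbb P(A\le w).$$
Integrating over $w\in[0,c]$ gives the second claim. ∎

## Appendix B. Proof of the Upper Bound in Theorem 8

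Take $\tau=1$ and write $\bar F(y)=\mathbb P(X>y)$. By the choice of $s$, we have $g\le0$ on $[0,1/2]$ and $g(0)=g(s)=0$. Hence $\ell$ maximizes $g$ on all of $[0,1]$. By (3),
$$\lambda\le J(s)+v(s),\qquad 2v(s)\le J(s).\tag{5}$$
For $s=0$, these hold by the definition of $J(0)$.

If $\ell=s$, then $v\le\lambda\mu$ on $[0,1]$. In this case (P1), (P2) and (5) give $\mathtt{OPT}(1)\le\lambda\le\frac32J(s)$.

Assume from now on that $\ell>s$. Then $g(\ell)>0$, so $\ell>1/2$ and $J(\ell)>0$. Also $\bar F(y)>0$ for $y<\ell$. Otherwise $g$ would be constant on $[y,1]$, contradicting the minimality of $\ell$.

Rescale the rewards so that $\max\{J(s),J(\ell)\}=1$; the bound $R\le1$ is not used below. Since $v(s)=\lambda\mu(s)\le\lambda s$, (5) gives
$$v(s)\le\tfrac12,\qquad\lambda(1-s)\le1.\tag{6}$$
It suffices to prove that $\mathtt{OPT}(1)-J(\ell)\le1/2$. Let $S_n$ be the partial sums of independent copies of $X\wedge\ell$, and let $A\in[0,\ell)$ be the age of this renewal process at time $1$.

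**Step 1: bounding the optimal reward.** Let $G(y)=\max_{0\le x\le y}g(x)$ for $y\in[0,1]$, and let $G(y)=0$ for $y<0$. The function $G$ is nondecreasing and vanishes on $(-\infty,1/2]$. Since $v\le\lambda\mu+G$, (P1) and (P2) bound the expected reward of any policy by $\lambda+\int G\,d\alpha$.

By (P3) and (1), for every $x\in(1/2,1]$,
$$\alpha([x,1])\le N_\ell(1-x)=\sum_{n\ge0}\mathbb P(1-S_n\ge x).$$
Each nonempty level set $\{G>z\}$ with $z\ge0$ is an increasing union of such intervals $[x,1]$. Integrating over $z$ gives
$$\mathtt{OPT}(1)\le\lambda+\sum_{n\ge0}\mathbb E\,G(1-S_n).\tag{7}$$

**Step 2: expressing the loss through the age.** The static policy $\ell$ has effective restart times $\ell\wedge(1-S_n)$ while $S_n\le1$. It satisfies (P2) with equality, so
$$J(\ell)=\lambda+\sum_{n\ge0}\mathbb E\big[g(\ell\wedge(1-S_n));\ S_n\le1\big].$$
For $y\ge\ell$ we have $G(y)=g(\ell)$. For $0\le y<\ell$, define
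$$\delta(y)=\frac{G(y)-g(y)}{\bar F(y)}.$$
Subtracting the formula for $J(\ell)$ from (7) gives
$$\mathtt{OPT}(1)-J(\ell)\le\sum_{n\ge0}\mathbb E\big[\delta(1-S_n)\bar F(1-S_n);\ 0\le1-S_n<\ell\big]=\mathbb E\,\delta(A).\tag{8}$$
For the equality, note that a renewal at time $1-y$ is the last one in $[0,1]$ with probability $\bar F(y)\mathbb I\{y<\ell\}$.

**Step 3: pointwise bounds on $\delta$.** Suppose that $y<u\le\ell$ and $g(u)\ge G(y)$. Then $G(y)-g(y)\le v(u)-v(y)$, and hence
$$\delta(y)\le\mathbb E\big[\rho(X)\mathbb I\{X\le u\}\,\big|\,X>y\big]\le\min\{\rho(y),v(u)\}.$$
The last inequality holds because $\rho(x)\mathbb I\{x\le u\}$ is nonincreasing in $x$. Taking $u=\ell$ and $u=s$, and using (6), we obtain
$$\delta(y)\le\min\{\rho(y),v(\ell)\}\quad(y<\ell),\qquad\qquad\delta(y)\le\tfrac12\quad(y<s).\tag{9}$$

Next, fix $y<\ell$ and let $w$ maximize $g$ on $[0,y]$. Then
$$\begin{aligned}\delta(y)\bar F(y)&=\lambda\big(\mu(y)-\mu(w)\big)-\big(v(y)-v(w)\big)\\&\le\lambda(y-w)\bar F(w)-\rho(y)\big(\bar F(w)-\bar F(y)\big).\end{aligned}$$
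By (9), we may replace $\rho(y)$ by $\delta(y)$ on the right. Rearranging and dividing by $\bar F(w)$ gives $\delta(y)\le\lambda(y-w)$. If $y\ge s$, we can choose $w\ge s$. Together with (6), this gives
$$\delta(y)\le\lambda y\quad(y<\ell),\qquad\qquad\delta(y)\le\lambda(y-s)\le1-\lambda(1-y)\quad(s\le y<\ell).\tag{10}$$

Put $\Lambda=\max\{\lambda,1\}$ and $c=1/(2\Lambda)\le1/2$. We claim that
$$\delta(y)\le\tfrac12+\Lambda\big[(y-1+c)_+-(c-y)_+\big]\qquad(0\le y<\ell).\tag{11}$$
If $\lambda\le1$, the right side equals $y$, and (10) applies. If $\lambda>1$ and $y\le c$, it equals $\lambda y$, and (10) applies again. If $\lambda>1$ and $y>c$, it equals $\max\{\frac12,1-\lambda(1-y)\}$. We then use (9) for $y<s$ and (10) for $y\ge s$.

**Step 4: averaging over the age.** If $v(\ell)\le1/2$, then $\delta\le1/2$ by (9), and (8) finishes the proof.

Otherwise, consider the static policy $\ell$ with deadline $c$. All its effective restart times are at most $1/2$, so their rates are at most $\lambda$. By (3), (P1) and (P2),
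$$v(\ell)\,m_\ell(c)\le J(\ell,c)\le\lambda c\le\tfrac12.$$
Thus $m_\ell(c)\le1$, and Lemma 13 applies. Combined with (11), it gives $\mathbb E\,\delta(A)\le1/2$. By (8),
$$\mathtt{OPT}(1)\le J(\ell)+\tfrac12\le\tfrac32.\qquad∎$$
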